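# Instance-Optimal Evaluation of Simulation-Optimization Algorithms

Claude

*Autonomous unpublished manuscript*

An algorithm that makes $t$ simulation calls and fails with probability $p$ is usually evaluated by independent runs, at a cost of about $t/p$ calls. For every algorithm, and every problem with a finite feasible region and finite-precision output, we determine how many calls are needed to estimate $p$ to a fixed relative error. The answer is the value of a linear program that measures how little contamination of the output suffices to double $p$. One sequential procedure attains this value without knowing the problem, up to an additive $t$ calls per design and a factor polylogarithmic in $1/p$ and the problem size. For stable algorithms with exponentially small $p$, the cost falls from exponential in $t$ to order $t^2$.

General Terms: Simulation, Optimization, Performance, Theory

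## 1. INTRODUCTION

A simulation-optimization problem asks for a design $x$ that maximizes

$$g(x):=E\,G(x),$$

where each call to a simulation at $x$ returns an independent copy of $G(x)$. Given a budget of $t$ calls, an algorithm returns a random design $X(t)$. Its finite-time performance is described by the law of

$$V(t):=g(X(t)).$$

Guo and Henderson [n.d.] ask how a total of $T$ calls should be spent in estimating this law. They run the algorithm $n$ times, simulate each returned design $m$ more times, and optimize $n$ and $m$ subject to $n(t+m)=T$. One of their reasons for looking beyond the mean is that an algorithm may occasionally return a very poor design. Such events are the most expensive for their scheme. If $P(V(t)\le r)=p$, then about $t/p$ calls are spent before the first failure is seen, and on discrete problems $p$ is often exponentially small in $t$.

An evaluator need not obey the constraint $n(t+m)=T$. It can call the simulation wherever it likes, store the outputs, and run the algorithm on many recombinations of them. In this paper we optimize over all evaluators, separately for each algorithm and each problem. The result can be stated informally as follows.

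*A failure probability can be estimated from about $T$ calls if and only if those calls can be allocated so that no contamination of the output that they are likely to miss doubles the probability.*

Necessity is a short coupling argument. Sufficiency is the main theorem. The algorithm may use its history in any way, the output distributions are arbitrary, and the evaluator may have far too few calls to learn them. It must also find the allocation for itself. The theorem extends to many budgets and many algorithms at once, including algorithms whose sample paths cannot be shared between budgets.

Two-level evaluation is the basis of current benchmarking methodology [Eckman et al. 2023]. Its analysis comes from nested simulation [Lee and Glynn 2003; Gordy and Juneja 2010], where sequential and multilevel methods have since reduced the cost of the inner level [Broadie et al. 2011; Giles and Haji-Ali 2019]. Those methods still need independent runs at the outer level. Replaying stored output is familiar in the evaluation of bandit algorithms [Li et al. 2011; Mandel et al. 2016], and our replay average is a U-statistic [Hoeffding 1948].

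Four earlier results are closest to ours. Dagum et al. [2000] estimate a bounded mean to relative error at instance-optimal cost, which corresponds to one design and $t=1$. Huang and Lam [2019] study how the input data needed for rare-event probabilities of sums depend on the tails. Ahn et al. [2025] show that parametric assumptions make the cost of a tail probability polylogarithmic in $1/p$. Luo and Barber [2024] show that independent runs are nearly optimal for black-box tests of a learning algorithm on an infinite sample space, and note that their argument does not cover finite spaces. We know of no earlier characterization for general $t$-call algorithms.

Our problem differs from that of designing a good optimizer, although our linear program resembles the allocation games of Chernoff [1959] and Garivier and Kaufmann [2016]. It is also an analogue of randomized certificate complexity [Aaronson 2008]. Our main analytic tool is hypercontractivity for global functions, due to Keevash et al. [2024] and Keller et al. [2023].

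The contributions are the following.

— We give lower and upper bounds on the cost of evaluation that match on every instance, in the sense stated in the abstract.

— We give a procedure that learns a near-optimal allocation of calls across designs, for one budget or many.

— We obtain relative-error estimates of the distribution function of $V(t)$ and the mean optimality gap, and estimates of extreme quantiles.

— We identify algorithms for which the saving is exponential and algorithms for which independent runs are optimal.

Section 2 sets out the model. Section 3 states the main theorems for expectations of known scores. Sections 4 and 5 apply them to $V(t)$. Section 6 gives examples and shows that the extra terms in the upper bound cannot be deleted. Section 7 summarizes. The main proofs are sketched in the text, and all proofs are given in full in the appendices.

## 2. FRAMEWORK

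The feasible region has $K$ designs, and outputs lie in a known finite set $\Omega$. This set may be very large, for instance all floating-point numbers in $[0,1]$. It enters our bounds only through $\log|\Omega|$. A *model* is a family $P=(P_x)$ of distributions on $\Omega$, one for each design. A call at $x$ returns an independent draw from $P_x$.

The algorithm under evaluation may be adaptive and randomized. It makes at most $t$ calls in all, and at most $b_x\ge1$ calls at design $x$. Let

$$B:=\sum_x b_x .$$

One can always take $b_x=t$, giving $B=Kt$. For an algorithm with a fixed allocation, $B=t$.

Each run receives a known *score* in $[0,1]$, such as the indicator that $X(t)$ lies in a given set. Let $f=f(P)$ be the expected score. Fix an integer $L\ge4$, and put

$$p_0:=2^{-L},\qquad p:=\max\{f,p_0\}.$$

Thus $p_0$ is the smallest probability that the user wishes to resolve.

An *evaluator* knows the algorithm and the score, but not $P$. It calls the simulation sequentially, stops almost surely, and reports $\hat f$. As in Guo and Henderson [n.d.], only simulation calls are charged. Fix $0<\varepsilon\le1/3$ and $0<\delta\le1/4$. The evaluator is *valid* if, under every model,

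$$|\hat f-f|\le\varepsilon p \tag{1}$$

with probability at least $1-\delta$. Its *cost at $P$* is the least $T$ such that, with probability at least $1-\delta$ under $P$, it satisfies (1) and makes at most $T$ calls.

Throughout, $C$ denotes an absolute constant and logarithms are natural.

## 3. EXPECTATIONS

In this section we characterize the cost of estimating $f$. We treat one budget, then several, and then describe the evaluator.

### 3.1. The Single-Budget Case

**Definition 3.1.** Fix a model $P$. For another model $P'$, let $\eta_x(P')$ be the least $\eta\in[0,1]$ such that $P'_x=(1-\eta)P_x+\eta Q$ for some distribution $Q$. Call $P'$ *adverse* if $f(P')>2p$, where $p$ is computed under $P$. Define

$$T^*:=\min\Big\{\sum_x a_x:\ a\ge0,\ \ \sum_x a_x\,\eta_x(P')\ge1\ \text{ for every adverse }P'\Big\}. \tag{2}$$

Here $\eta_x$ is a contamination rate in the sense of Huber [1964]. An allocation $a$ is feasible if it expects to see at least one contaminated output under every adverse model.

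**Proposition 3.2.** *The minimum in (2) is attained, and $T^*\le t/p$. If $\eta^*$ is the infimum of $\max_x\eta_x(P')$ over adverse models, with $\inf\emptyset=\infty$, then $1/\eta^*\le T^*\le K/\eta^*$.*

For an integer $l\ge1$, write

$$\Lambda_l:=L^5\log(2K|\Omega|)+L^3(L+\varepsilon^{-2})\log(2l/\delta).$$

**Theorem 3.3.** *Fix any algorithm and score.*

(a) *At every model $P$, the cost and the expected number of calls of every valid evaluator are at least $(1-2\delta)T^*$.*

(b) *There is a valid evaluator whose cost at every model $P$ is at most $C\Lambda_1(T^*+B)$.*

Part (a) applies even to a valid evaluator designed to be cheap at one particular $P$. The evaluator in (b) competes with all of these at once. The factor $\Lambda_1$ does not involve $t$.

Suppose, for example, that $\varepsilon$ and $\delta$ are fixed and that $K$, $L$ and $\log|\Omega|$ grow at most polynomially in $t$. Then polynomially many calls suffice if and only if $1/\eta^*$ is polynomially bounded. This holds even when $p$ is exponentially small.

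*Proof sketch.* Part (a) uses the idea of Bahadur and Savage [1956]: an evaluator that sees no contaminated output cannot distinguish $P$ from $P'$. Its expected allocation, divided by $1-2\delta$, must therefore be feasible in (2). Part (b) is discussed in Section 3.3. □

### 3.2. The Multiple-Budget Case

Now consider $l$ expected scores $f_1,\dots,f_l$. They may refer to different budgets, scores or algorithms. Choose $b_x$ to bound the calls at $x$ for each of them, and let $p_k:=\max\{f_k,p_0\}$. Validity and cost now refer to the event that (1) holds for all $k$. A model $P'$ is adverse if $f_k(P')>2p_k$ for some $k$, and $T^*$ is again defined by (2).

**Theorem 3.4.** *Theorem 3.3 holds for $l$ scores, with $\Lambda_l$ in place of $\Lambda_1$.*

Let $T_k^*$ be the value of (2) for the $k$th score alone. The coordinatewise maximum of the $l$ optimal allocations is feasible, so

$$T^*\le\min\Big\{\sum_kT_k^*,\ K\max_kT_k^*\Big\}.$$

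Also, $B$ can be taken to be $K$ times the largest budget. Guo and Henderson [n.d.] observe that sample paths cannot be reused when an algorithm is tuned to its budget. Simulation output can still be reused, and the second bound shows that the number of budgets then enters only through $\log l$.

### 3.3. Reusing Simulation Output

A *tape* is an array $\xi=(\xi_{x,j}:1\le j\le b_x)$ of outputs. Run the algorithm by answering its $j$th call at $x$ with $\xi_{x,j}$, and let $h(\xi)$ be the score averaged over its internal randomness. Then $f=E\,h(\xi)$ when the entries are independent with laws $P_x$. We average $h$ over all permutations within each row. This makes $h$ symmetric in each row and leaves $f$ unchanged under every model.

A *pattern* $w$ is a multiset of pairs $(x,y)$, $y\in\Omega$, with $w_x\le b_x$ pairs at design $x$. Its size is $|w|:=\sum_xw_x$. Let $h_w$ be $h$ with the first $w_x$ entries of row $x$ overwritten by the outputs that $w$ lists at $x$, and let $f[w]:=E\,h_w(\xi)$. This is the expected score when those outputs are planted at random positions. In particular, $f[\emptyset]=f$. For a vector $\lambda$, write $\lambda^w:=\prod_x\lambda_x^{w_x}$.

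A *pool* with block sizes $(n_x)$ holds, for each tape position $(x,j)$, a block of $n_x$ independent outputs from $P_x$. It costs $\sum_xb_xn_x$ calls. The *replay average* $U[w]$ is the average of $h_w$ over all tapes formed by picking one entry from each block. It is unbiased for $f[w]$.

**Proposition 3.5.** *Let the $\lambda_x$ be positive integers, let $p_0\le u\le1$, and suppose that*

$$f[w]\le u\lambda^w\quad\text{for every pattern }w. \tag{3}$$

*If the block sizes are $\nu\lambda_x$ for an integer $\nu\ge1152L$, then for every pattern $w$,*

$$\operatorname{Var}\big(U[w]/\lambda^w\big)\le1152\,Lu^2/\nu .$$

Condition (3) is of the kind used by Kim and Vu [2000] for concentration of polynomials. It matters here that the variance bound is quadratic in $u$ and does not depend on the length of the tape. The next result connects (3) with the linear program.

**Proposition 3.6.** *Let $a$ be optimal in (2), and let $\kappa_x:=2eL(1+a_x/b_x)$. Then $f_k[w]\le4p_k\kappa^w$ for every $k$ and every pattern with $|w|\le L$.*

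The evaluator knows neither $a$ nor the $p_k$. It starts from $u=1$, where (3) holds trivially, and uses (3) at each level to establish it at half that level.

Let $\nu(\alpha):=\lceil4608L/\alpha^2\rceil$. Let $J_1$ and $J_2$ be the least odd integers with

$$J_1\ge8\log\big(2Ll(K|\Omega|+1)^L/\delta\big),\qquad J_2\ge8\log(2l/\delta).$$

**Procedure 3.7.**

1. Set $\lambda_x=2$ for all $x$, and declare every score active.
2. For $u=1,\frac12,\dots,2^{-(L-1)}$, perform the following stage.
   - (a) Draw $J_1$ fresh pools with block sizes $\nu(1/8)\lambda_x$. For each active $k$ and each pattern with $|w|\le L$, let $M_k[w]$ be the median of $U_k[w]/\lambda^w$ over these pools.
   - (b) Retire each active $k$ with $M_k[\emptyset]>3u/8$.
   - (c) Flag each nonempty pattern with $|w|\le L$ such that $M_k[w]>3u/8$ for some $k$ that is still active.
   - (d) Among the sets of designs that contain a design from every flagged pattern, choose one with the least weight $\sum b_x\lambda_x$. Double $\lambda_x$ on this set.
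3. Draw $J_2$ fresh pools with block sizes $\nu(\varepsilon/4)\lambda_x$. For each $k$, report the median of $U_k[\emptyset]$.

Doubling weights in response to violated constraints is a familiar device in linear programming [Clarkson 1995].

*Proof sketch of the upper bounds.* If (3) holds at level $u$, then Proposition 3.5 makes all the medians accurate to $u/8$. Unflagged patterns already satisfy (3) at level $u/2$, and flagged patterns do so after the doubling. By Proposition 3.6, every flagged pattern contains a design with $\lambda_x<8\kappa_x$. These designs have total weight $O(L(T^*+B))$, which bounds the weight added in step 2(d). □

## 4. DISTRIBUTION FUNCTION

The event $V(t)\le r$ depends on the unknown function $g$, so its indicator is not a known score. In this section we show that the same linear program still governs the cost.

Assume that $\Omega\subset[0,1]$. Given budgets $t_k$ and thresholds $r_k$, let

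$$F_k:=P(V(t_k)\le r_k),\qquad\Gamma_k:=\{x:g(x)\le r_k\},\qquad\Delta_x:=\min_k|g(x)-r_k|.$$

Call a model *regular* if every $\Delta_x$ is positive. This is condition A3 of Guo and Henderson [n.d.]. In this section, an evaluator is valid if it meets the requirements of Section 3.2 for $F_1,\dots,F_l$ under every regular model.

**Theorem 4.1.** *For a regular model $P$, let $T^*$ be the value of (2) for the scores $\mathbb I(X(t_k)\in\Gamma_k)$, with the sets $\Gamma_k$ held at their values under $P$. Every valid evaluator has cost at least*

$$(1-2\delta)\Big(T^*-\sum_x\Delta_x^{-1}\Big).$$

*There is a valid evaluator whose cost at every regular model is at most*

$$C\Lambda_l(T^*+B)+C\sum_x\Delta_x^{-2}\log\frac{2K}{\delta\Delta_x}.$$

The last sum takes the place of the inner level of nested simulation. It is paid once for each design and does not grow as the $F_k$ decrease.

*Proof sketch.* Identify the sets $\Gamma_k$ by sequential sampling and apply Theorem 3.4. For the lower bound, contamination at rates below $\Delta_x$ leaves these sets unchanged. □

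## 5. QUANTILES AND THE MEAN OPTIMALITY GAP

We now estimate the whole law of $V(t)$, still with $\Omega\subset[0,1]$. Let $F$ be its distribution function, and put

$$q(\alpha):=\inf\{r:F(r)\ge\alpha\},\qquad\mu:=\max_xg(x)-E\,V(t).$$

Apply Procedure 3.7, with $\delta/2$ in place of $\delta$, to the $K$ probabilities $\pi_x:=P(X(t)=x)$. Call the estimates $\hat\pi_x$, and let $T^*$ refer to these scores. For a tolerance $\Delta>0$, let $\hat g(x)$ be the mean of $m:=\lceil\log(4K/\delta)/(2\Delta^2)\rceil$ further calls at $x$. Define

$$\hat F(r):=\sum_x\hat\pi_x\mathbb I(\hat g(x)\le r),\qquad Q(\alpha):=\inf\{r:\hat F(r)\ge\alpha\},\qquad\hat\mu:=\sum_x\hat\pi_x\big(\max\hat g-\hat g(x)\big).$$

**Corollary 5.1.** *With probability at least $1-\delta$, at most $C\Lambda_K(T^*+B)+Km$ calls are made and the following hold.*

(a) *For all $r$,*
$$(1-\varepsilon)F(r-\Delta)-\varepsilon Kp_0\le\hat F(r)\le(1+\varepsilon)F(r+\Delta)+\varepsilon Kp_0 .$$

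(b) *For all $\alpha$ with $Kp_0\le\alpha\le1/(1+3\varepsilon)$,*
$$q((1-2\varepsilon)\alpha)-\Delta\le Q(\alpha)\le q((1+3\varepsilon)\alpha)+\Delta .$$

(c) *If the best design exceeds every other by at least $2\Delta/\varepsilon$, then $|\hat\mu-\mu|\le3\varepsilon(\mu+Kp_0)$.*

The error in (b) is relative to $\alpha$, so extreme quantiles are covered. Part (c) gives the accuracy needed for a performance plot on a logarithmic scale. For $l$ budgets, the same construction applies with $Kl$ scores.

## 6. STABLE AND FRAGILE ALGORITHMS

### 6.1. Stable Algorithms

**Definition 6.1.** For a positive integer $R$, an algorithm and score are *$R$-stable at $P$* if $f[w]\le R^{|w|}p$ for every pattern $w$.

**Corollary 6.2.** *Under $R$-stability, $T^*\le2RB$. Moreover, a single pool with block sizes $\nu R$, where $\nu\ge1152L$, uses $T=\nu RB$ calls and gives*

$$\operatorname{MSE}U[\emptyset]\le1152\,\frac{RBL\,p^2}{T}.$$

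For an indicator score, independent runs give mean squared error $tf(1-f)/T$. Replay replaces the first power of a small probability by its square. If $R$ is known, it needs no search for an allocation. If stability is not known in advance, the bound on $T^*$ shows that Procedure 3.7 still benefits from it.

**Proposition 6.3.** *Stability holds in each of the following cases.*

(a) *The algorithm and score are arbitrary, and $P_x(y)\ge1/R$ for all $x$ and $y$.*

(b) *Outputs lie in $[0,1]$. The algorithm requests batches of calls adaptively. It and its score see only the sum of each batch plus independent noise with density $\frac12e^{-|y|}$. Here $R=3$ under every model.*

(c) *Outputs lie in $[0,1]$, and two designs receive $t/2$ calls each. The score indicates that the sum at design 1 is at most the sum at design 2. Independent outputs satisfy $P(G(1)-G(2)\le-\gamma)\ge\gamma$ for some $\gamma>0$. Here $R$ depends only on $\gamma$.*

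Case (b) is the Laplace mechanism of Dwork et al. [2006]. Any algorithm driven by batch sums becomes stable when noise of order one is added to each sum.

In case (c), suppose that $g(1)-g(2)=\Delta>0$. Then $f$ is the probability of incorrect selection, with ties counted as errors, and Hoeffding's inequality gives the upper bound in

$$\gamma^{t/2}\le f\le e^{-t\Delta^2/4}.$$

Independent runs need exponentially many calls. For fixed $\gamma$ we may take $L=O(t)$, and replay needs $O(t^2/\varepsilon^2)$ calls.

Now keep the same algorithm and model, but add the value $t/2$ to $\Omega$. One such output at design 2 forces an error. If $p\le1/4$, contamination by this value at rate $8p/t$ makes the error probability at least $1-e^{-4p}>2p$. Hence $T^*\ge t/(8p)$. When an outlier of this size cannot be ruled out, independent runs are therefore optimal up to a constant, for fixed $\varepsilon$ and $\delta$.

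### 6.2. Sharpness

**Proposition 6.4.**

(a) *For every $K$ there is a score with $L=4$, $|\Omega|=2$ and $B=K$ such that every valid evaluator has cost at least $B/2$ at some model with $T^*\le8$.*

(b) *For every $L\ge6$ there are a set $\Omega$, a score and a model with $K=1$ and $T^*+B\le L+5$ at which every valid evaluator has cost more than $2^L/10$.*

(c) *For every $t\ge8$ there is a score with $B=L=t$ that is 2-stable under all models, and a model at which every valid evaluator has cost at least $t^2/(384\varepsilon^2)$.*

Thus neither $B$ nor the dependence on $|\Omega|$ can be deleted from Theorem 3.3, and the order $t^2/\varepsilon^2$ cannot be improved over the class of stable algorithms. A similar dependence on the domain size arises when adaptive and oblivious contamination are compared [Blanc and Valiant 2024].

## 7. SUMMARY

The cost of evaluating a simulation-optimization algorithm is governed by the robustness of its performance to contamination of the simulation output. The linear program (2) gives a lower bound on every instance, and Procedure 3.7 attains it up to an additive $B$ and logarithmic factors. Independent runs are optimal when one unseen output can cause a failure, and can be exponentially wasteful otherwise.

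The results have limits. They require a finite feasible region and are useful when $B$ is well below $t/p$. The powers of $L$ and the constants have not been optimized, and the dependence on $\varepsilon$ is not claimed to be optimal on every instance. Finally, Procedure 3.7 enumerates patterns and averages over all tapes, so its computation on stored output is exponential. Theorem 3.3 concerns the number of simulation calls only.

## A. LEMMAS FOR THE PROOF OF PROPOSITION 3.5

The two lemmas below are versions of the hypercontractive and level-$d$ inequalities of Keevash et al. [2024] and Keller et al. [2023]. The strategy of proof is theirs. We include proofs to obtain the exact form we need.

Let $\Phi$ be a real function of independent random variables $Z_1,\dots,Z_N$, each taking finitely many values. Let $E_i$ average over $Z_i$. The Hoeffding components

$$\Phi_A:=\prod_{i\in A}(1-E_i)\prod_{i\notin A}E_i\,\Phi$$

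are orthogonal and sum to $\Phi$. Put $\Phi^{(d)}:=\sum_{|A|=d}\Phi_A$, which is zero for $d<0$. Write $\Phi_{I\to z}$ for $\Phi$ with the variables in $I$ fixed at $z$, and define

$$D_{I,z}\Phi:=\Big(\prod_{i\in I}(1-E_i)\Phi\Big)_{I\to z}=\sum_{A\supseteq I}(\Phi_A)_{I\to z}.$$

The last sum is the Hoeffding decomposition of $D_{I,z}\Phi$. Hence

$$D_{I,z}\big(\Phi^{(d)}\big)=(D_{I,z}\Phi)^{(d-|I|)},\qquad E_z\|D_{I,z}\Phi\|_2^2=\sum_{A\supseteq I}\|\Phi_A\|_2^2, \tag{4}$$

where $z$ has the law of $(Z_i)_{i\in I}$. Let $s:=2\sqrt L$.

**Lemma A.1.** *For every $\Phi$,*

$$E\Big|\sum_ds^{-d}\Phi^{(d)}\Big|^L\le\sum_Is^{L|I|}\,E_z\|D_{I,z}\Phi\|_2^L .$$

*Proof.* For vectors $a$ and $v$ in a Euclidean space,

$$\|a+v\|^L\le\|a\|^L+L\|a\|^{L-2}\langle a,v\rangle+2L^2\|a\|^{L-2}\|v\|^2+(2L+1)^L\|v\|^L .$$

If $\|v\|\le\|a\|/L$, this follows from Taylor's theorem, because the second derivative of $\tau\mapsto\|a+\tau v\|^L$ on $[0,1]$ is at most $eL^2\|a\|^{L-2}\|v\|^2$. Otherwise it follows from $\|a+v\|^L\le(L+1)^L\|v\|^L$ and $L\|a\|^{L-1}\|v\|\le L^L\|v\|^L$.

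Take $v=Y/s$, where $Y$ is a random vector with mean zero. We have $2L^2/s^2=L/2$ and $(2L+1)/s\le s$. By convexity of $y\mapsto y^{L/2}$,

$$E\|a+Y/s\|^L\le\big(\|a\|^2+E\|Y\|^2\big)^{L/2}+s^LE\|Y\|^L. \tag{5}$$

Now use induction on $N$, the case $N=0$ being trivial. For each value of $Z_N$, apply the induction hypothesis to $E_N\Phi+s^{-1}(1-E_N)\Phi$ as a function of the other variables, and then average over $Z_N$. This bounds the left side of the lemma by

$$\sum_{I\subseteq\{1,\dots,N-1\}}s^{L|I|}E_z\,E\|a+Y/s\|_2^L,\qquad a:=D_{I,z}E_N\Phi,\quad Y:=D_{I\cup\{N\},(z,Z_N)}\Phi .$$

Here $EY=0$ and $\|a\|_2^2+E\|Y\|_2^2=\|D_{I,z}\Phi\|_2^2$. The two terms of (5) give the terms for $I$ and $I\cup\{N\}$ in the lemma. □

**Lemma A.2.** *Suppose that $|\Phi|\le1$, that $u\ge2^{-L}$, and that $E|\Phi_{I\to z}|\le2^{|I|}u$ for all $I$ and $z$. Then $\|\Phi^{(d)}\|_2\le u(12s)^d$ for every $d\ge0$.*

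*Proof.* We use induction on $d$, for all such functions at once. The case $d=0$ is immediate.

Let $d\ge1$. We first check that $3^{-|I|}D_{I,z}\Phi$ satisfies the hypotheses. The function $D_{I,z}\Phi$ is a signed sum of $2^{|I|}$ terms. The term indexed by $A\subseteq I$ fixes the variables in $A$ and averages over those in $I\setminus A$. It is bounded by 1 in absolute value. After a further set $I'$ of variables is fixed, its $L^1$ norm is at most $2^{|A|+|I'|}u$. Summing over $A$ gives $3^{|I|}2^{|I'|}u$, as required.

Put $\Psi:=\Phi^{(d)}$ and $\sigma:=\|\Psi\|_2$, and suppose that $\sigma>u(12s)^d$. By (4) and the induction hypothesis, for nonempty $I$,

$$\|D_{I,z}\Psi\|_2\le3^{|I|}u(12s)^{d-|I|}\le(4s)^{-|I|}\sigma .$$

The final bound also holds for $I=\emptyset$. Let $\theta:=s^L(4s)^{-(L-2)}=L\,4^{3-L}\le1$. Lemma A.1 and (4) give

$$s^{-dL}\|\Psi\|_L^L\le\sigma^{L-2}\sum_I\theta^{|I|}\sum_{A\supseteq I}\|\Psi_A\|_2^2=(1+\theta)^d\sigma^L\le2^d\sigma^L .$$

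Since $|\Phi|\le1$, we have $\|\Phi\|_{L/(L-1)}\le u^{1-1/L}\le2u$. Hölder's inequality now gives

$$\sigma^2=E[\Phi\Psi]\le2u\,(2^{1/4}s)^d\sigma .$$

Thus $\sigma\le u(3s)^d$, a contradiction. □

## B. PROOFS

We use the following coupling bound twice. Consider a sequential procedure that makes $N_x$ calls at design $x$ and returns $Y\in[0,1]$. Then

$$|E_PY-E_{P'}Y|\le\sum_x\eta_x(P')\,E_PN_x. \tag{6}$$

To prove this, write $P'_x=(1-\eta_x)P_x+\eta_xQ_x$. Run the procedure under $P$, and mark each call at $x$ independently with probability $\eta_x$. A run under $P'$ is obtained by copying this run until its first marked call, drawing that output from $Q_x$, and continuing independently. The two runs agree if there is no mark, and the right side of (6) is the expected number of marks.

**Proof of Proposition 3.2.** Apply (6) to the algorithm itself. If $P'$ is adverse, then $f(P')-f(P)>p$. Hence $a_x=E_PN_x/p$ is feasible, and its sum is at most $t/p$. The feasible set is closed and lies in the nonnegative orthant, so the minimum is attained.

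For feasible $a$ and adverse $P'$, we have $1\le\max_x\eta_x(P')\sum_xa_x$. This gives $T^*\ge1/\eta^*$. The allocation $a_x=1/\eta^*$ is feasible, which gives the upper bound. □

**Proof of Proposition 3.5.** Fix $w$. Let $\Phi$ be the replay average of $h_w/\lambda^w$ on a pool with block sizes $\lambda_x$, viewed as a function of the pool entries. Then $0\le\Phi\le1$.

Fix the entries in a set $I$ at values $z$. Consider a uniformly random pick of one entry from each block. Let $A\subseteq I$ be the set of fixed entries that are picked in positions not overwritten by $w$, and let $v$ be the pattern of their values. Any given set $A$ arises with probability at most $1/\lambda^v$. Given the pick, the symmetry of $h$ shows that the mean of $h_w/\lambda^w$ over the remaining entries is $f[w+v]/\lambda^w$. By (3), this is at most $u\lambda^v$. Summing over $A$ gives

$$E\,\Phi_{I\to z}\le2^{|I|}u .$$

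Lemma A.2 therefore yields $\|\Phi^{(d)}\|_2^2\le u^2(576L)^d$.

In the pool with block sizes $\nu\lambda_x$, split each block into $\lambda_x$ groups of size $\nu$. Choosing one entry from each group produces a pool with block sizes $\lambda_x$. The average of $\Phi$ over all such choices equals $U[w]/\lambda^w$.

In this average, each component $\Phi_A$ becomes the mean of $\nu^{|A|}$ copies. Distinct copies, of the same or of different components, depend on distinct sets of variables and have mean zero in each of their variables. They are therefore orthogonal, and

$$\operatorname{Var}\big(U[w]/\lambda^w\big)=\sum_{d\ge1}\nu^{-d}\|\Phi^{(d)}\|_2^2\le u^2\sum_{d\ge1}\Big(\frac{576L}{\nu}\Big)^d\le\frac{1152Lu^2}{\nu}.\qquad□$$

**Proof of Proposition 3.6.** Let $\theta_x:=1/(2L(a_x+b_x))$. Then

$$\sum_x(a_x+b_x)\,w_x\theta_x=\frac{|w|}{2L}\le\frac12. \tag{7}$$

Give the pairs in $w$ distinct labels. Define $P'_x$ by choosing each labelled pair at $x$ with probability $\theta_x$ and returning its output, and otherwise drawing from $P_x$. Then $\eta_x(P')\le w_x\theta_x$. By (7) and the feasibility of $a$, the model $P'$ is not adverse. Hence $f_k(P')\le2p_k$.

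Draw a tape from $P'$. The probability that every label is used exactly once is

$$\prod_x\frac{b_x!}{(b_x-w_x)!}\,\theta_x^{w_x}(1-w_x\theta_x)^{b_x-w_x}\ge\frac12\prod_x\Big(\frac{b_x\theta_x}{e}\Big)^{w_x}=\frac1{2\kappa^w}.$$

Here we used $b!/(b-j)!\ge(b/e)^j$, together with $\prod_x(1-w_x\theta_x)^{b_x}\ge1-\sum_xb_xw_x\theta_x\ge1/2$. Given this event, the expected score is $f_k[w]$. Therefore $f_k[w]/(2\kappa^w)\le2p_k$. □

**Proof of Theorems 3.3 and 3.4.** It suffices to treat $l$ scores.

*Lower bound.* Let a valid evaluator have finite cost $T$ at $P$, and let $N_x$ count its calls at $x$ among the first $T$. Let $P'$ be adverse, with $f_k(P')>2p_k$. Consider the event that the evaluator stops within $T$ calls and reports $\hat f_k\le(1+\varepsilon)p_k$. Under $P$, it has probability at least $1-\delta$. Under $P'$, an accurate estimate satisfies

$$\hat f_k\ge(1-\varepsilon)f_k(P')>2(1-\varepsilon)p_k\ge(1+\varepsilon)p_k,$$

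so the event has probability at most $\delta$. By (6), the allocation $a_x=E_PN_x/(1-2\delta)$ is feasible. Hence

$$T\ge\sum_xE_PN_x\ge(1-2\delta)T^*.$$

The same argument without truncation at $T$ bounds the expected number of calls.

*Validity of Procedure 3.7.* Suppose that (3) holds for score $k$ at a level $u\in[p_0,1]$, and that the block sizes are $\nu(\alpha)\lambda_x$ with $\alpha\le1$. By Proposition 3.5 and Chebyshev's inequality, one pool estimates $f_k[w]/\lambda^w$ to within $\alpha u$ with probability at least $3/4$. By Hoeffding's inequality, the median over $J$ pools does so with probability at least $1-e^{-J/8}$.

Call a stage *good* if all its medians are within $u/8$ of their targets. We claim that, as long as all stages have been good, each active score satisfies (3) at the current level, and each retired score satisfies (3) at the level at which it retired.

The claim holds initially because $f_k[w]\le1$. For retired scores it persists because $\lambda$ never decreases. Let $k$ remain active after a good stage at level $u$. There are three kinds of pattern.

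- If $|w|\le L$ and $w$ is not flagged, which includes $w=\emptyset$, then $f_k[w]/\lambda^w\le3u/8+u/8=u/2$.
- If $w$ is flagged, then $f_k[w]/\lambda^w\le u$ before step 2(d), and that step at least doubles $\lambda^w$.
- If $|w|>L$, then $f_k[w]/\lambda^w\le2^{-L}\le u/2$.

So (3) holds at level $u/2$, which proves the claim.

There are at most $(K|\Omega|+1)^L$ patterns with $|w|\le L$, and each stage uses fresh pools. Given that the earlier stages were good, a stage therefore fails to be good with probability at most $\delta/(2L)$. All stages are good with probability at least $1-\delta/2$.

On that event, each score $k$ satisfies (3) at some level $u_k\le4p_k$. Indeed, if $k$ retired at level $u_k$, then $f_k>3u_k/8-u_k/8=u_k/4$. If it never retired, then $u_k=p_0\le p_k$. Step 3 therefore estimates every $f_k$ to within $\varepsilon u_k/4\le\varepsilon p_k$, except with probability $le^{-J_2/8}\le\delta/2$.

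*Cost of Procedure 3.7.* Suppose that all stages are good, and let $w$ be flagged at level $u$ by score $k$. Since $k$ remains active, $f_k\le u/2$. Also $p_0\le u/2$, so $p_k\le u/2$. By Proposition 3.6,

$$\frac u4\,\lambda^w<f_k[w]\le2u\,\kappa^w .$$

Thus $\lambda^w<8\kappa^w$. Since $w$ is nonempty, it contains a design with $\lambda_x<8\kappa_x$. The set of all designs with $\lambda_x<8\kappa_x$ is therefore a candidate in step 2(d). Its weight is at most

$$\sum_x8b_x\kappa_x=16eL(B+T^*)\le44L(B+T^*).$$

Each stage increases $\sum_xb_x\lambda_x$ by at most this amount. The sum starts at $2B$, so it never exceeds $45L^2(B+T^*)$. The total number of calls is at most

$$45L^2(B+T^*)\big[LJ_1\nu(1/8)+J_2\nu(\varepsilon/4)\big]\le C\Lambda_l(T^*+B).\qquad□$$

**Proof of Theorem 4.1.** For the lower bound, define $N_x$ as in the preceding proof, and put

$$a_x:=\frac{E_PN_x}{1-2\delta}+\frac1{\Delta_x}.$$

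Let $P'$ be adverse. If $\eta_x(P')\ge\Delta_x$ for some $x$, then $\sum_xa_x\eta_x(P')\ge1$. Otherwise each mean $g(x)$ moves by less than $\Delta_x$. Then $P'$ is regular and has the same sets $\Gamma_k$, so the preceding argument again gives $\sum_xa_x\eta_x(P')\ge1$. Hence $a$ is feasible, and the lower bound follows.

For the upper bound, consider the mean of the first $2^j$ outputs at $x$, for $j=1,2,\dots$. Form the closed interval about it of radius

$$\rho_j:=\sqrt{\log(8Kj^2/\delta)/2^{j+1}},$$

and stop when this interval contains no $r_k$. Under a regular model this happens almost surely. By Hoeffding's inequality, the probability that some interval misses its true mean is at most $\sum_j\delta/(4j^2)\le\delta/2$.

If none misses, all the sets $\Gamma_k$ are identified correctly. Sampling at $x$ then stops by the time $2\rho_j<\Delta_x$, which takes at most $C\Delta_x^{-2}\log(2K/(\delta\Delta_x))$ calls. Now run Procedure 3.7 on the identified sets, with $\delta/2$ in place of $\delta$. □

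**Proof of Corollary 5.1.** By Theorem 3.4 and Hoeffding's inequality, with probability at least $1-\delta$ the bound on the calls holds and, for all $x$,

$$|\hat\pi_x-\pi_x|\le\varepsilon(\pi_x+p_0),\qquad|\hat g(x)-g(x)|\le\Delta .$$

Summing over the designs with $\hat g(x)\le r$ gives (a).

For (b), take $r=q((1+3\varepsilon)\alpha)+\Delta$. Then (a) gives $\hat F(r)\ge(1+\varepsilon-3\varepsilon^2)\alpha\ge\alpha$. Conversely, if $\hat F(r)\ge\alpha$, then (a) gives $F(r+\Delta)\ge\alpha(1-\varepsilon)/(1+\varepsilon)\ge(1-2\varepsilon)\alpha$.

For (c), let $d_x:=\max g-g(x)$ and $\hat d_x:=\max\hat g-\hat g(x)$. The functions $g$ and $\hat g$ have the same maximizer, so $|\hat d_x-d_x|\le\varepsilon d_x$ for every $x$. Hence

$$|\hat\pi_x\hat d_x-\pi_xd_x|\le\varepsilon(1+\varepsilon)(\pi_x+p_0)d_x+\varepsilon\pi_xd_x\le3\varepsilon(\pi_xd_x+p_0).$$

Summing over $x$ completes the proof. □

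**Proof of Corollary 6.2.** Draw a tape from $P'$, and condition on which entries are contaminated and on their values. Stability gives

$$f(P')\le p\prod_x\big(1+(R-1)\eta_x\big)^{b_x}\le p\exp\Big(R\sum_xb_x\eta_x\Big).$$

An adverse model therefore has $R\sum_xb_x\eta_x>\log2>1/2$, so $a_x=2Rb_x$ is feasible. The bound on the mean squared error is Proposition 3.5 with $\lambda_x=R$ and $u=p$. □

**Proof of Proposition 6.3.** It suffices to show that planting $j$ outputs at any fixed positions leaves the mean of the unsymmetrized score at most $R^jf$.

(a) The planted values occur at those positions with probability at least $R^{-j}$, and the score is nonnegative.

(b) Fix the algorithm's internal randomness and a sequence of noisy sums. These determine the batches. Changing one tape entry moves at most one true batch sum, by at most 1. It therefore changes the density of the sequence by a factor of at most $e$. Integrating shows that planting $j$ outputs multiplies the expected score by at most $e^j$.

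(c) Let $n=t/2$, and let $Y$ be the sum of the $n$ independent differences between the two rows. Each difference lies in $[-1,1]$, and $f=P(Y\le0)$. Planting $j$ outputs moves $Y$ by at most $j$, so the planted mean is at most $P(Y\le j)$.

Let $v\ge0$, and suppose that $v<Y\le v+\gamma/2$. Since $Y>0$, at least $n\gamma/(2+\gamma)\ge n\gamma/3$ of the differences exceed $-\gamma/2$. Resample one uniformly chosen difference. With probability at least $\gamma^2/3$, a difference above $-\gamma/2$ is replaced by one that is at most $-\gamma$, and the new sum is then at most $v$. Resampling preserves the law of $Y$, so

$$P(Y\le v)\ge\frac{\gamma^2}{3}\,P(v<Y\le v+\gamma/2).$$

Iterating gives $P(Y\le j)\le(1+3/\gamma^2)^{\lceil2/\gamma\rceil j}f$. □

**Proof of Proposition 6.4.** Suppose that a valid evaluator has cost at most $T$ at $P$, and that no estimate is accurate under both $P$ and $P'$. As in the lower bound above, the laws of its first $T$ calls under the two models are at total variation distance at least $1-2\delta\ge1/2$. The same holds for a mixture of such models $P'$.

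(a) Let $\Omega=\{0,1\}$. Call each design once, and score 1 if all outputs are 0. Under $P^j$, design $j$ always returns 1 and the others always return 0. Then $f=0$ and $p=1/16$. An adverse model has $\eta_j>1/8$, so $T^*\le8$.

Under the model $P^0$ in which every output is 0, we have $f=1$. Suppose that the cost is at most $T$ at each of $P^1,\dots,P^K$. Under $P^0$, some design $j$ is among the first $T$ calls with probability at most $T/K$. The distance between the laws under $P^0$ and $P^j$ is then at most $T/K$. Hence $T\ge K/2$.

(b) Let $N=4^L$. Let $\Omega$ consist of the integers $1,\dots,N$ and all sets of $N/4$ of these integers. Make $L+1$ calls, and score 1 if the first output is a set and the other $L$ outputs are elements of it. Let $P$ be uniform on the integers, so that $f=0$ and $p=p_0$.

If $\eta(P')\le1/4$, then an output of $P'$ lies in any given set with probability at most $1/2$. Hence $f(P')\le p_0$, and it follows that $T^*\le4$.

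For a set $A\in\Omega$, let $P_A$ return $A$ itself with probability $4p_0$, and otherwise a uniform element of $A$. Then $f(P_A)=4p_0(1-4p_0)^L>2p_0$. Choose $A$ uniformly at random. Given that $T$ outputs are distinct integers, their law is the same under this mixture as under $P$. In either case, the complementary event has probability at most $4p_0T+2(p_0T)^2$. This bounds the total variation distance, and it is below $1/2$ when $T\le2^L/10$.

(c) Take one design with Bernoulli($\theta$) outputs $y_1,\dots,y_t$, and the score $2^{-(y_1+\cdots+y_t)}$. This score is 2-stable, and $f=(1-\theta/2)^t\ge p_0$. Compare $\theta=1/2$ with $\theta'=1/2-6\varepsilon/t\ge1/4$. The ratio of the expected scores is

$$(1+4\varepsilon/t)^t\ge1+4\varepsilon>\frac{1+\varepsilon}{1-\varepsilon},$$

so no estimate is accurate for both. The Kullback–Leibler divergence per call is at most $(\theta-\theta')^2/(\theta'(1-\theta'))\le192\varepsilon^2/t^2$. Pinsker's inequality gives $96T\varepsilon^2/t^2\ge1/4$. □

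## REFERENCES

Aaronson, S. 2008. Quantum certificate complexity. *Journal of Computer and System Sciences 74*, 313–322.

Ahn, D., Juneja, S., Pagare, T., and Samudra, S. 2025. Data-driven estimation of tail probabilities under varying distributional assumptions. In *Proceedings of the Winter Simulation Conference*.

Bahadur, R. R. and Savage, L. J. 1956. The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics 27*, 1115–1122.

Blanc, G. and Valiant, G. 2024. Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548.

Broadie, M., Du, Y., and Moallemi, C. C. 2011. Efficient risk estimation via nested sequential simulation. *Management Science 57*, 1172–1194.

Chernoff, H. 1959. Sequential design of experiments. *Annals of Mathematical Statistics 30*, 755–770.

Clarkson, K. L. 1995. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM 42*, 488–499.

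Dagum, P., Karp, R., Luby, M., and Ross, S. 2000. An optimal algorithm for Monte Carlo estimation. *SIAM Journal on Computing 29*, 1484–1496.

Dwork, C., McSherry, F., Nissim, K., and Smith, A. 2006. Calibrating noise to sensitivity in private data analysis. In *Theory of Cryptography Conference*.

Eckman, D. J., Henderson, S. G., and Shashaani, S. 2023. Diagnostic tools for evaluating and comparing simulation-optimization algorithms. *INFORMS Journal on Computing 35*, 350–367.

Garivier, A. and Kaufmann, E. 2016. Optimal best arm identification with fixed confidence. In *Conference on Learning Theory*.

Giles, M. B. and Haji-Ali, A.-L. 2019. Multilevel nested simulation for efficient risk estimation. *SIAM/ASA Journal on Uncertainty Quantification 7*, 497–525.

Gordy, M. B. and Juneja, S. 2010. Nested simulation in portfolio risk measurement. *Management Science 56*, 1833–1848.

Guo, E. A. and Henderson, S. G. n.d. Optimal budget allocation in the evaluation of simulation-optimization algorithms. Manuscript, Cornell University.

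Hoeffding, W. 1948. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics 19*, 293–325.

Huang, Z. and Lam, H. 2019. On the impacts of tail model uncertainty in rare-event estimation. In *Proceedings of the Winter Simulation Conference*.

Huber, P. J. 1964. Robust estimation of a location parameter. *Annals of Mathematical Statistics 35*, 73–101.

Keevash, P., Lifshitz, N., Long, E., and Minzer, D. 2024. Hypercontractivity for global functions and sharp thresholds. *Journal of the American Mathematical Society 37*, 245–279.

Keller, N., Lifshitz, N., and Marcus, O. 2023. Sharp hypercontractivity for global functions. arXiv:2307.01356.

Kim, J. H. and Vu, V. H. 2000. Concentration of multivariate polynomials and its applications. *Combinatorica 20*, 417–434.

Lee, S.-H. and Glynn, P. W. 2003. Computing the distribution function of a conditional expectation via Monte Carlo: Discrete conditioning spaces. *ACM Transactions on Modeling and Computer Simulation 13*, 238–258.

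Li, L., Chu, W., Langford, J., and Wang, X. 2011. Unbiased offline evaluation of contextual-bandit-based news article recommendation algorithms. In *Conference on Web Search and Data Mining*.

Luo, Y. and Barber, R. F. 2024. The limits of assumption-free tests for algorithm performance. arXiv:2402.07388.

Mandel, T., Liu, Y.-E., Brunskill, E., and Popović, Z. 2016. Offline evaluation of online reinforcement learning algorithms. In *AAAI Conference on Artificial Intelligence*.
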